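# Convergent Expansion, Asymptotically Least Favorable Contamination, and Robust Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with bounded coefficients, uniformly observable and controllable but not necessarily stable, is driven by normal process noise and observed in independent ε-contaminated normal noise. Write $\ell=\log(1/\varepsilon)$. For a known contaminating density, Mitter and Schick approximated the conditional mean of the state to first order in ε, with a remainder bounded in probability. Here an approximation of every order $k$ is constructed. For small ε, its mean square distance from the conditional mean is at most $\ell^2(C\varepsilon\ell)^{k+1}$. The constant does not depend on $k$, on time, or on the contaminating densities, which need have no moments or smoothness. The expansion therefore converges at fixed small ε. For an unknown contaminating distribution common to all times, the minimax mean square error at time $n$ is shown to exceed the nominal one by $2c_n\varepsilon\ell+O(\varepsilon\sqrt{\ell}\log\ell)$ as $\varepsilon\to0$, with $c_n$ explicit. A filter and a contaminating distribution that attain this value are given.

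## 1. Introduction

When all noises in a linear system are normal, the Kalman Filter computes the conditional distribution of the state exactly, at a fixed cost per step. A small fraction of outliers changes this completely. One observation can carry the linear estimate arbitrarily far, and the exact conditional distribution becomes a mixture with a term for every possible history of outliers.

Two questions follow. If the distribution of the outliers is known, how well can this mixture be approximated by a number of terms that does not grow with time? If it is unknown, how much accuracy must be lost, and which outliers cause the loss?

In what follows, $\mathbf N(\mu,\Sigma)$ is the normal law and $\varphi$ the standard normal density. The Euclidean norm of a vector or matrix is $|\cdot|$, the $L^r$ norm is $\|\cdot\|_r$, and $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$. The projection of $x$ onto the ball of radius $R$ about the origin is $[x]_R$. Throughout, $\ell:=\log(1/\varepsilon)$.

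The model is

$$z_n=H_n\theta_n+v_n,\qquad \theta_{n+1}=F_n\theta_n+w_n, \tag{1.1}$$

$$v_n=(1-\eta_n)v_n^0+\eta_n\xi_n, \tag{1.2}$$

for $n=0,1,\dots$, with $\theta_n\in\mathbf R^q$ and $z_n\in\mathbf R^p$. The variables

$$\theta_0\sim\mathbf N(\bar\theta_0,M_0),\quad w_n\sim\mathbf N(0,Q_n),\quad v_n^0\sim\mathbf N(0,I),\quad \eta_n\sim\mathrm{Bernoulli}(\varepsilon),\quad \xi_n\sim G_n$$

are all independent, and ε is known. An *outlier* occurs at time $n$ if $\eta_n=1$. A known factor $D_n$ multiplying $v_n$, bounded and with bounded inverse, can be removed by rescaling $z_n$.

Put $\Phi_{j,i}:=F_{j-1}\cdots F_i$. It is assumed throughout that $F_n,H_n,Q_n$ are bounded, and that for some integer $s\ge1$, some $\alpha>0$, and all $i$,

$$\sum_{j=i}^{i+s-1}\Phi_{j,i}^{\mathrm T}H_j^{\mathrm T}H_j\Phi_{j,i}\ge\alpha I \tag{1.3}$$

(uniform observability) and

$$\sum_{j=i}^{i+s-1}\Phi_{i+s,j+1}Q_j\Phi_{i+s,j+1}^{\mathrm T}\ge\alpha I \tag{1.4}$$

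(uniform controllability). The letters $C,c,\varepsilon_0$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $p,q,s,\alpha$ and bounds on $F_n,H_n,Q_n,M_0$. A *block* is a set of $s$ consecutive times, and it is *clean* if it contains no outlier.

The *nominal filter* is the Kalman Filter applied to the uncontaminated observations $z_n^0:=H_n\theta_n+v_n^0$:

$$\gamma_n=z_n^0-H_n\bar\theta_n,\qquad \hat\theta_n=\bar\theta_n+K_n\gamma_n,\qquad \bar\theta_{n+1}=F_n\hat\theta_n, \tag{1.5}$$

where

$$\begin{aligned}\Gamma_n&=H_nM_nH_n^{\mathrm T}+I, & K_n&=M_nH_n^{\mathrm T}\Gamma_n^{-1},\\ P_n&=(I-K_nH_n)M_n, & M_{n+1}&=F_nP_nF_n^{\mathrm T}+Q_n.\end{aligned} \tag{1.6}$$

Its mean square error is $\operatorname{tr}P_n$. The conditional law of $\theta_n$ given the actual observations $z_0,\dots,z_n$ is denoted by $\mu_n$, its mean by $T_n$, and its covariance by $\Sigma_n$.

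Masreliez [14] and Masreliez and Martin [15] approximated $T_n$ by treating the predictive distribution as normal. Mitter and Schick [16, Theorems 4.3 and 4.4], [19] replaced that assumption by a first-order expansion, which allows one outlier in a window of length $O(\ell)$ and has remainder $O_p(\varepsilon^2\ell^2)$. They require bounded products of the $F_n$, and a bounded, a.e. differentiable contaminating density with bounded moments. They leave open both the higher-order approximations and the least favorable distribution. Ruckdeschel [18] points out that a remainder in probability need not survive integration.

Later work includes pruned mixture filters [6], filters with bounded posterior influence [8], and a one-step saddle point for substitutive outliers [18]. Chen, Koehler, Moitra, and Yau [5] allow adversarial outlier values and contamination fractions up to nearly one half. They compare their estimator with an oracle that knows the outlier times, assume uniform stability, and obtain bounds with factors that grow with the horizon. None of these works gives a higher-order approximation of $T_n$, or the constant in the minimax risk for (1.1)-(1.2).

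The main results of this paper are Theorems 3.2 and 4.1. For known densities and $\varepsilon\le\varepsilon_0$, they approximate $\mu_n$, $T_n$, and $\Sigma_n$ to every order $k$, using at most $(C\ell)^k$ terms. The errors are bounded in expectation and decrease geometrically in $k$, uniformly over time and over all contaminating densities. Section 5 then solves the least favorable distribution problem to leading order as $\varepsilon\to0$.

## 2. Nominal and Preliminary Estimation

Let $A_j:=F_j(I-K_jH_j)$ and $\Psi_{j,i}:=A_{j-1}\cdots A_i$. Adding a vector $u$ to the observation at time $i$ in (1.5) adds $g_{n,i}u$ to $\hat\theta_n$, and adds $J_{j,i}u$ to the normalized innovation $\Gamma_j^{-1/2}\gamma_j$. Here

$$g_{i,i}=K_i,\qquad g_{n,i}=(I-K_nH_n)\Psi_{n,i+1}F_iK_i\quad(n>i), \tag{2.1}$$

$$J_{i,i}=\Gamma_i^{-1/2},\qquad J_{j,i}=-\Gamma_j^{-1/2}H_j\Psi_{j,i+1}F_iK_i\quad(j>i), \tag{2.2}$$

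and $J_{j,i}=0$ for $j<i$. Define

$$\Lambda_{n,i}:=\sum_{j=i}^nJ_{j,i}^{\mathrm T}J_{j,i},\qquad |u|_{n,i}:=(u^{\mathrm T}\Lambda_{n,i}u)^{1/2}. \tag{2.3}$$

Since the normalized innovations are independent standard normal, $\Lambda_{n,i}$ is the $i$th diagonal block of the inverse covariance of $(z_0^0,\dots,z_n^0)$.

A superscript $[m]$ refers to the Kalman Filter started at time $m$ from the true state $\theta_m$, with zero covariance. The following lemma is standard in substance (see Anderson and Moore [1]). A proof is included because uniformity in $m$ is needed.

**Lemma 2.1** *There is a constant $0<\delta<1$ such that, for $m\le i\le j$ and $i\le n$:*

*(a) For the nominal filter and for filter $[m]$, $|M_j|\le C$ and $|\Psi_{j,i}|\le C\delta^{j-i}$. Consequently $|g_{n,i}|\le C\delta^{n-i}$, $|J_{j,i}|\le C\delta^{j-i}$, and $cI\le\Lambda_{n,i}\le CI$.*

*(b) $M^{[m]}_{m+s}\ge cI$.*

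*(c) $0\le P_n-P_n^{[m]}\le C\delta^{n-m}I$ and $|\Lambda_{n,i}-\Lambda_{n,i}^{[m]}|\le C\delta^{i-m}$.*

**Proof** By (1.3), the least squares estimate from the preceding block, propagated to time $j$, has bounded error covariance. During the first block, so does the propagated initial estimate. Hence $|M_j|\le C$.

Write the process noise of the block starting at $m$ as a bounded matrix times a standard normal vector. Given $\theta_m$, this vector is observed through a bounded matrix in standard normal noise, so its conditional covariance is at least $cI$. Together with (1.4), this gives (b).

For either filter, the prediction error at time $i+s$ is $\Psi_{i+s,i}$ times the prediction error at time $i$, plus an independent term. That term is the error of a predictor based on $\theta_i$ and the observations of the block, so its covariance is at least $M^{[i]}_{i+s}$. Thus $M_{i+s}\ge cI$, and

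$$\Psi_{i+s,i}M_i\Psi_{i+s,i}^{\mathrm T}\le M_{i+s}-cI\le(1-c')M_{i+s}$$

for a constant $c'>0$. Iterating from a time at which $M_i\ge cI$ proves (a).

Filter $[m]$ has more information than the nominal filter. If it is started from $\bar\theta_m$ instead of $\theta_m$, it becomes a competitor of the nominal filter. Therefore

$$0\le M_j-M_j^{[m]}\le\Psi^{[m]}_{j,m}M_m\Psi^{[m]\,\mathrm T}_{j,m}\le C\delta^{2(j-m)}I .$$

The matrices $P_j,K_j,A_j,\Gamma_j^{-1/2}$ are uniformly Lipschitz functions of $M_j$ on bounded sets, and

$$\Psi_{j,i}-\Psi_{j,i}^{[m]}=\sum_{t=i}^{j-1}\Psi_{j,t+1}(A_t-A_t^{[m]})\Psi^{[m]}_{t,i}$$

has norm at most $C\delta^{j-i}\delta^{2(i-m)}$. Substitution in (2.2)-(2.3) proves (c). QED

Bounds in mean square also require a crude estimator whose error has moments, whatever the outliers may be. The one below adapts the zooming device of Brockett and Liberzon [3].

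Let $x_b:=\theta_{bs}$ and $\Phi_b:=\Phi_{(b+1)s,bs}$, and fix $a\ge1$ with $|\Phi_b|\le a$ for all $b$. Let $\tilde x_{b+1}$ be $\Phi_b$ times the least squares estimate of $x_b$ from $z_{bs},\dots,z_{bs+s-1}$. Starting from $\check x_0=\bar\theta_0$ and $\rho_0=1$, set

$$(\check x_{b+1},\rho_{b+1}):=\begin{cases}(\tilde x_{b+1},\ \max(1,\rho_b/2)) & \text{if } |\tilde x_{b+1}-\Phi_b\check x_b|\le\rho_b,\\ (\Phi_b\check x_b,\ 8a^2\rho_b)&\text{otherwise.}\end{cases} \tag{2.4}$$

For $bs\le n<(b+1)s$, put $\check\theta_n:=\Phi_{n,bs}\check x_b$. This estimate uses only $z_0,\dots,z_{n-1}$.

**Lemma 2.2** *For $\varepsilon\le\varepsilon_0$, all $n$, all distributions $G_j$, and $2\le r\le c\ell$,*

$$\|\theta_n-\check\theta_n\|_r\le Cr. \tag{2.5}$$

**Proof** Let $N_b:=C\sum_j(|w_j|+|v_j^0|)$, summed over block $b$. For large enough $C$, $|x_{b+1}-\Phi_bx_b|\le N_b$ always, and $|\tilde x_{b+1}-x_{b+1}|\le N_b$ if the block is clean. Put

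$$e_b:=|x_b-\check x_b|,\qquad V_b:=\rho_b+64a^4e_b^2/\rho_b\ \ge e_b .$$

If the block is clean and the first case of (2.4) applies, then $V_{b+1}\le1+\rho_b/2+CN_b^2$.

If it is clean and the second case applies, then $e_{b+1}\le ae_b+N_b$ and $\rho_b<ae_b+2N_b$. Hence

$$\frac{e_{b+1}^2}{\rho_{b+1}}\le\frac{e_b^2}{4\rho_b}+N_b^2,\qquad \rho_{b+1}\le\frac{8a^2(ae_b+2N_b)^2}{\rho_b}\le\frac{16a^4e_b^2}{\rho_b}+CN_b^2 .$$

For any block, $e_{b+1}\le ae_b+N_b+\rho_b$ and $\rho_b/2\le\rho_{b+1}\le8a^2\rho_b$. Altogether,

$$V_{b+1}\le\chi_bV_b+C(1+N_b^2),$$

where $\chi_b=1/2$ on a clean block and $\chi_b=C$ otherwise.

The factor $\chi_b$ is independent of $V_b$, and $E\chi_b^r\le2^{-r}+s\varepsilon C^r\le(3/4)^r$ for $2\le r\le c\ell$. Since $\|N_b^2\|_r$ and $\|V_0\|_r$ are at most $Cr$, induction gives $\|V_b\|_r\le Cr$. Propagation over fewer than $s$ steps gives (2.5). QED

## 3. Approximation of the Conditional Distribution

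In this section and the next, each $G_j$ has a known density $h_j$, about which nothing else is assumed.

Stability of the Kalman Filter is not enough to discard old observations uniformly in $h_j$, since a large outlier influences a linear filter for an arbitrarily long time. The filter is therefore restarted from a flat prior at the beginning of each window, as in the limited memory filter of Jazwinski [11].

Let $L$ be a positive multiple of $s$, let $m:=\max(0,n-L)$, and let $z:=(z_m,\dots,z_n)$. Put $f_j(0,\cdot):=(1-\varepsilon)\varphi$ and $f_j(1,\cdot):=\varepsilon h_j$. Define a probability measure on paths $(\theta_j,\eta_j)_{m\le j\le n}$ by

$$\Pi_z\ \propto\ \nu_0(d\theta_m)\prod_{j=m}^{n-1}\mathbf N(F_j\theta_j,Q_j)(d\theta_{j+1})\prod_{j=m}^nf_j(\eta_j,z_j-H_j\theta_j). \tag{3.1}$$

Here $\nu_0$ is Lebesgue measure if $m>0$, and $\mathbf N(\bar\theta_0,M_0)$ if $m=0$.

Let $S$ be the set of outlier times of the path. The *approximation of order $k$*, denoted $\mu_n^{k,L}$, is the law of $\theta_n$ under $\Pi_z$ conditioned on $|S|\le k$.

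Given $z$, a path determines its noise vector

$$\omega:=\big((w_j)_{m\le j<n},\ (\eta_j,v_j)_{m\le j\le n}\big).$$

A *replica* is a path drawn from $\Pi_z$, independently of everything else given $z$. The next lemma is a form of Pitman's identity for location families [17].

**Lemma 3.1** *The right-hand side of (3.1) a.s. has positive and finite mass. The noise vector of a replica has the same unconditional law as the true noise vector.*

**Proof** For $m=0$ this is Bayes' rule. For $m>0$, write $z=\mathcal O\theta_m+\mathsf e(\omega)$, where the matrix $\mathcal O$ is injective by (1.3). Let $Y$ be the projection of $z$ on the orthogonal complement of the range of $\mathcal O$. It is also the projection of $\mathsf e(\omega)$.

For bounded $\phi\ge0$, the integral of $\phi(\omega)$ against the right-hand side of (3.1) is $\int f_\phi(z-\mathcal Ox)\,dx$, where $f_\phi$ is a density of the measure $E[\phi(\omega);\,\mathsf e(\omega)\in\cdot\,]$. Up to a factor that does not depend on $\phi$, this integral is the density of $E[\phi(\omega);\,Y\in\cdot\,]$ evaluated at $Y$.

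Taking $\phi=1$ proves the first assertion. Taking a ratio gives $\int\phi\,d\Pi_z=E[\phi(\omega)\mid Y]$, which proves the second. QED

The following theorem bounds the two errors made in $\mu_n^{k,L}$. Its proof uses two copies of the conditional chain, as do the filter stability proofs of Kleptsyna and Veretennikov [13], Douc, Moulines, and Ritov [7], and Gassiat, Landelle, and Moulines [9]. Here Lemma 3.1 takes the place of estimates of normalizing constants, and this is why the bound is free of $h_j$.

**Theorem 3.2** *Fix $0<\varepsilon_1<1-2^{-1/s}$, and allow the constants to depend on $\varepsilon_1$. For all $\varepsilon\le\varepsilon_1$, all $k\ge0$, all $L$ and $n$, and all densities $h_j$,*

$$E\|\mu_n-\mu_n^{k,L}\|\le Ce^{-cL}+\Pr\{\mathrm{Bin}(L+1,\varepsilon)>k\}. \tag{3.2}$$

**Proof** Let $\mu^\flat$ be the law of $\theta_n$ under $\Pi_z$. Then $\|\mu^\flat-\mu_n^{k,L}\|\le\Pi_z(|S|>k)$. By Lemma 3.1, the expectation of this quantity is at most the last term of (3.2). If $m=0$, then $\mu^\flat=\mu_n$. It remains to show that $E\|\mu_n-\mu^\flat\|\le Ce^{-cL}$ when $m>0$.

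*Reduction to two replicas.* Let $\mu^x$ be the law of $\theta_n$ given $\theta_m=x$ and $z$, computed by Bayes' rule. It is the same in the true model and under $\Pi_z$. By the Markov property, $\mu_n=E[\mu^{\theta_m}\mid z_0,\dots,z_n]$.

Replacing $(x,z)$ by $(x+u,z+\mathcal Ou)$ translates both $\mu^x$ and $\mu^\flat$ by $\Phi_{n,m}u$. Hence $\|\mu^x-\mu^\flat\|$ depends only on $z-\mathcal Ox$, which is a function of the noise vector. Convexity and Lemma 3.1 give

$$E\|\mu_n-\mu^\flat\|\le E\|\mu^{\theta_m}-\mu^\flat\|=E\int\|\mu^x-\mu^\flat\|\,\Pi_z(\theta_m\in dx). \tag{3.3}$$

Take two replicas, marked by one and two primes. The last integral is the total variation distance, given $z$, between the laws of $(\theta_m',\theta_n')$ and $(\theta_m',\theta_n'')$.

*Exchange of the replicas.* Divide $\{m,\dots,n-1\}$ into $N=L/s$ blocks, and put $x_b:=\theta_{m+bs}$. Let $o_b=0$ if block $b$ is clean, and $o_b=1$ otherwise. By (1.4), under $\Pi_z$ these variables have a density of the form

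$$f(x_N)\prod_{b<N}\kappa_b(x_b,o_b,x_{b+1}).$$

With $i=m+bs$, the factor $\kappa_b(x,0,y)$ is a function of $x$ times a normal density in $y$. That density has covariance $M^{[i]}_{i+s}$, and its mean is $\Psi^{[i]}_{i+s,i}x$ plus a function of $z$. By Lemma 2.1, $\log\kappa_b(x,0,y)$ is therefore the sum of a function of $x$, a function of $y$, and a term $x^{\mathrm T}B_by$ with $|B_b|\le C$.

Given the two replicas, mark the blocks independently, block $b$ with probability

$$\sigma_b:=\mathbf 1\{o_b'=o_b''=0\}\,\min\Big\{1,\ e^{-(x_b'-x_b'')^{\mathrm T}B_b(x_{b+1}'-x_{b+1}'')}\Big\}.$$

The joint density of the two chains and the marks is a product over blocks, times $f(x_N')f(x_N'')$. Each factor is unchanged when the two chains are interchanged. The factor of a marked block is $\mathbf 1\{o_b'=o_b''=0\}$ times

$$\min\big\{\kappa_b(x_b',0,x_{b+1}')\kappa_b(x_b'',0,x_{b+1}''),\ \kappa_b(x_b',0,x_{b+1}'')\kappa_b(x_b'',0,x_{b+1}')\big\},$$

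which is also unchanged when only $x_{b+1}'$ and $x_{b+1}''$ are interchanged.

Interchanging the chains from the end of the first marked block onward thus preserves the joint law. This operation fixes $x_0'$ and exchanges $x_N'$ with $x_N''$. It follows that (3.3) is at most the probability that no block is marked, namely $E\prod_b(1-\sigma_b)$.

*Counting the blocks.* Call a block *good* for a path if it is clean and $\sum(|w_j|+|v_j|)\le K$ over the block. Since $(1-\varepsilon_1)^s>1/2$, there are constants $K$ and $\tau>0$ such that the blocks of the true path are good, independently, with probability at least $1/2+2\tau$. By Lemma 3.1, the same holds for each replica separately.

Hoeffding's inequality shows that, outside an event of probability $2e^{-2\tau^2N}$, each replica has at least $(1/2+\tau)N$ good blocks. At least $2\tau N$ blocks are then good for both.

On such a block the two replicas produce the same observations with bounded noises. By (1.3), $|x_b'-x_b''|\le CK$, and then $|x_{b+1}'-x_{b+1}''|\le CK$. Thus $\sigma_b\ge\sigma$ for a constant $\sigma>0$, and

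$$E\prod_b(1-\sigma_b)\le2e^{-2\tau^2N}+(1-\sigma)^{2\tau N}\le Ce^{-cL}.$$

QED

For any fixed $\varepsilon<1-2^{-1/s}$, the approximations therefore converge exponentially as $L\to\infty$, provided that $k/L$ has a limit above ε. The same bound holds for the *a priori* law of $\theta_{n+1}$, because prediction does not increase total variation.

From now on take $\varepsilon_1=1/(4s)$ and

$$L_k:=s\lceil A(k+1)\ell\rceil,$$

with the constant $A\ge2$ so large that $e^{-cL_k}\le\varepsilon^{k+1}$ in (3.2). Since

$$\Pr\{\mathrm{Bin}(L+1,\varepsilon)>k\}\le\binom{L+1}{k+1}\varepsilon^{k+1}\le\Big(\frac{e(L+1)\varepsilon}{k+1}\Big)^{k+1},$$

it follows that

$$E\|\mu_n-\mu_n^{k,L_k}\|\le(C\varepsilon\ell)^{k+1}. \tag{3.4}$$

For these approximations, the bound cannot be improved except in the constant.

**Proposition 3.3** *Let $p=q=1$, $F_j=H_j=Q_j=1$, $n>L\ge k$, and $\varepsilon\le\varepsilon_0$. The supremum of $E\|\mu_n-\mu_n^{k,L}\|$ over contaminating densities is at least $\Pr\{\mathrm{Bin}(L+1,\varepsilon)>k\}$. For $L=L_k$, this is at least $(c\varepsilon\ell)^{k+1}$.*

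**Proof** Take $G_j=\mathbf N(0,t^2)$ and let $t\to\infty$. Then $\mu_n^{k,L}$ is a mixture of normal laws, one for each $S$ with $|S|\le k$, whose variances stay bounded. The mean of component $S$ is linear in $z$. For $j\notin S$, its coefficient on $z_j$ is $K_j^S\prod_{i>j}(1-K_i^S)$, where the $K_i^S$ are the gains for that component. This coefficient stays bounded away from zero.

Condition on a pattern of more than $k$ outliers in the window. Every $S$ misses one of them, so the error of every component mean is normal with variance tending to infinity. By Lemma 2.2, both $\theta_n$ and $\mu_n$ remain tight around $\check\theta_n$. The distance $\|\mu_n-\mu_n^{k,L}\|$ thus tends to one in probability for each such pattern.

The last assertion follows from $\Pr\{\mathrm{Bin}(L+1,\varepsilon)=k+1\}\ge\big((L+1)\varepsilon/(k+1)\big)^{k+1}(1-\varepsilon)^{L+1}$. QED

## 4. Conditional Mean Estimation

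Let $\bar T$ and $\bar\Sigma$ be the mean and covariance of $\mu_n^{k,L_k}$. That law is a mixture of $\sum_{j\le k}\binom{L_k+1}{j}\le(C\ell)^k$ terms. In the term indexed by $S$, every integration is Gaussian except that over $y_S:=(H_j\theta_j)_{j\in S}$.

In the nondegenerate case the terms have the form found in [14] and [16]. A Kalman Filter and smoother that skip the times in $S$ yield a likelihood $\kappa_S$ and a normal law for $(\theta_n,y_S)$. Denote its mean by $(\theta^S,y^S)$ and its covariance blocks by $P^S,V^S,W^S$. Let $h^S$ be the convolution of $\prod_{j\in S}h_j$ with $\mathbf N(0,W^S)$, and let $r^S:=(z_j)_{j\in S}-y^S$. The term then has weight proportional to $(\varepsilon/(1-\varepsilon))^{|S|}\kappa_Sh^S(r^S)$, and mean

$$\theta^S-V^S\,\nabla\log h^S(r^S).$$

The proof below uses only (3.1), and does not require nondegeneracy.

When more than $k$ outliers occur, $\bar T$ may be arbitrarily bad. The estimators of order $k$ are therefore defined by

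$$T_n^k:=\check\theta_n+[\bar T-\check\theta_n]_{2R},\qquad \Sigma_n^k:=[\bar\Sigma]_{2R^2},\qquad R:=C_1^{k+1}\ell, \tag{4.1}$$

where $C_1$ is a sufficiently large constant.

**Theorem 4.1** *For $\varepsilon\le\varepsilon_0$, all $k\ge0$, all $n$, and all densities $h_j$,*

$$E|T_n-T_n^k|\le\ell\,(C\varepsilon\ell)^{k+1}, \tag{4.2}$$

$$E|T_n-T_n^k|^2+E|\Sigma_n-\Sigma_n^k|\le\ell^2(C\varepsilon\ell)^{k+1}. \tag{4.3}$$

*Moreover, $T_n^k=\bar T$ and $\Sigma_n^k=\bar\Sigma$ outside an event of probability at most $(C\varepsilon\ell)^{k+1}$. The constants $C$ and $\varepsilon_0$ do not depend on $k$, $n$, or the $h_j$.*

**Proof** Let $\beta:=(C\varepsilon\ell)^{k+1}$ bound the right-hand side of (3.2) for $L=L_k$. Let $\mu$ and $\nu$ be $\mu_n$ and $\mu_n^{k,L_k}$ translated by $-\check\theta_n$, and put

$$a:=\int_{|x|>R}|x|^2d\mu,\qquad a':=\int_{|x|>R}|x|^2d\nu,\qquad d:=2\|\mu-\nu\|+\frac{a+a'}{R^2}.$$

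The first step is to show that

$$Ea\le R^2\varepsilon^{k+1},\qquad E\min(1,d)\le C\beta. \tag{4.4}$$

Suppose that $m>0$. Let $N$ be the sum of $|w_j|+(1-\eta_j)|v_j|$ over the last $2k+1$ blocks of the window, and let $N'$ be the same sum for a replica. By Lemma 3.1, $\|N'\|_r=\|N\|_r\le C(k+1)\sqrt r$.

A replica with at most $k$ outliers has a clean block among these. By (1.3) and forward propagation, it satisfies $|\theta_n'|\le C^{k+1}(|z|+N')$. In particular, $\bar T$ and $\bar\Sigma$ exist a.s.

If the true path also has at most $k$ outliers in the window, one of these blocks is clean for both paths. The same argument then gives $|\theta_n'-\theta_n|\le C^{k+1}(N+N')$, and so

$$|\theta_n'-\check\theta_n|\le U:=|\theta_n-\check\theta_n|+C^{k+1}(N+N').$$

For $r=c\ell$, Lemma 2.2 gives $\|U\|_r\le C^{k+1}\ell$. Hence, for $C_1$ large enough,

$$E[U^2;\,U>R]\le R^2\big(\|U\|_r/R\big)^r\le R^2(C/C_1)^{(k+1)c\ell}\le R^2\varepsilon^{k+1}. \tag{4.5}$$

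Since $Ea=E[|\theta_n-\check\theta_n|^2;\,|\theta_n-\check\theta_n|>R]$, this proves the first part of (4.4).

Let $\mathcal E$ be the event that the true path has at most $k$ outliers in the window and that $\Pi_z(|S|>k)\le1/2$. By Lemma 3.1 and Markov's inequality, $\Pr(\mathcal E^c)\le3\beta$. On $\mathcal E$, conditioning $\Pi_z$ on $|S|\le k$ at most doubles its density, so

$$E[a';\,\mathcal E]\le2E[U^2;\,U>R].$$

Together with (3.4) and (4.5), this proves the second part of (4.4).

If $m=0$, use (4.5) with $U=|\theta_n-\check\theta_n|$, and note that $a'\le2a$ on $\mathcal E$. Thus (4.4) holds in this case also.

Now split the integrals at $|x|=R$. The means of $\mu$ and $\nu$ differ by at most $Rd$, and their second moment matrices by at most $R^2d$.

If $d\le1$, both laws have second moment at most $2R^2$. The projections in (4.1) then do not act, and

$$|T_n-T_n^k|\le Rd,\qquad|\Sigma_n-\Sigma_n^k|\le5R^2d.$$

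If $d>1$, use the bounds $|T_n-\check\theta_n|\le R+a/R$, $\ |T_n-\check\theta_n|^2\le R^2+a$, and $|\Sigma_n|\le R^2+a$. In both cases,

$$|T_n-T_n^k|\le3R\min(1,d)+a/R,$$

$$|T_n-T_n^k|^2+|\Sigma_n-\Sigma_n^k|\le13R^2\min(1,d)+3a.$$

Take expectations, apply (4.4), and absorb the powers of $C_1$ in $C$. The last assertion follows from $\Pr(d>1)\le C\beta$. QED

By orthogonality, $E|T_n-T_n^k|^2$ is exactly the amount by which the mean square error of $T_n^k$ exceeds that of the optimal filter. Whenever $C\varepsilon\ell<1$, this amount tends to zero geometrically in $k$, at the same rate for all times and all densities. Patches of up to $k$ outliers are represented explicitly in the mixture.

For $k=1$, the bound (3.4) has the order of the remainder in [16]. The bound (4.2) has one more logarithm, but holds in expectation and uniformly. At $k=2$ it is already $O(\varepsilon^3\ell^4)$. Note that $T_n^1$ is not identical to the estimator of [16], from which it differs by the restart in (3.1) and the projection in (4.1).

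## 5. Minimax Estimation

Suppose now that the $G_j$ are unknown, and need not have densities. For a single normal mean that vanishes with probability $1-\varepsilon$, the minimax risk is known to behave like $2\varepsilon\ell$; see Bickel [2] and Johnstone [12]. The cause is that shifts of fewer than $\sqrt{2\ell}$ standard deviations cannot be detected.

In filtering, an outlier that escapes detection on arrival may be exposed by later observations. The relevant quantity is

$$\Delta_n(t):=\sum_{i=0}^n\int|g_{n,i}u|^2\,\mathbf 1\{|u|_{n,i}\le t\}\,G_i(du). \tag{5.1}$$

It measures the damage done by outliers that are still below the threshold $t$ at time $n$. By Lemma 2.1, $\Delta_n(t)\le Ct^2$.

The filter below uses the likelihood ratio test of Willsky and Jones [20] and of Chang, Tiao, and Chen [4], repeated afresh at each $n$. Put $L:=\lceil4\ell/\log(1/\delta)\rceil$, so that $\delta^L\le\varepsilon^4$, and $m:=\max(0,n-L)$.

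Run (1.5), with the nominal gains, on the actual observations $z_m,\dots,z_n$, starting from $\check\theta_m$ in place of $\bar\theta_m$. Let $\tilde\theta_n$ be the final estimate and $y$ the stacked vector of normalized innovations. For $m\le i\le n$, let $J_i$ be the stack of $J_{m,i},\dots,J_{n,i}$, let $\pi_i$ be the orthogonal projection on its range, and let $\hat u_i:=\Lambda_{n,i}^{-1}J_i^{\mathrm T}y$.

Let $\hat\imath$ be the first maximizer of $|\pi_iy|$. An *alarm* occurs if $|\pi_{\hat\imath}y|>\lambda:=\sqrt{2\ell}+1$. Define

$$\theta^\dagger:=\tilde\theta_n-\mathbf 1\{\text{alarm}\}\,g_{n,\hat\imath}\hat u_{\hat\imath},\qquad T_n^*:=\check\theta_n+[\theta^\dagger-\check\theta_n]_R,\qquad R:=C_2\ell, \tag{5.2}$$

where $C_2$ is a sufficiently large constant. This filter does not depend on the $G_j$.

**Theorem 5.1** *For $\varepsilon\le\varepsilon_0$, all $n$, and all distributions $G_j$,*

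$$E|T_n^*-\theta_n|^2\le\operatorname{tr}P_n+\varepsilon\Delta_n\big(\sqrt{2\ell}+C\log\ell\big)+C\varepsilon\sqrt\ell\log\ell. \tag{5.3}$$

*If the $G_j$ have densities bounded by $\ell$, then the conditional mean, and hence every estimator, satisfies*

$$E|T_n-\theta_n|^2\ge\operatorname{tr}P_n+\varepsilon\Delta_n\big(\sqrt{2\ell}-\log\ell\big)-C\varepsilon\sqrt\ell. \tag{5.4}$$

**Proof** *Separation of the outlier times.* Let $i<j$. Vectors in the range of $J_j$ vanish at time $i$, so the distance from $J_iu$ to that range is at least $|J_{i,i}u|\ge c|J_iu|$. Hence $\pi_j\pi_i$ has operator norm at most a constant $\kappa<1$. By transposition, the same holds for $i>j$.

*The exceptional event.* Let $\zeta$ be the stack of the nominal normalized innovations over the window, which is standard normal. Put

$$e:=\hat\theta_n-\theta_n,\qquad d:=\check\theta_m-\bar\theta_m,\qquad u_j:=z_j-z_j^0.$$

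The variables $\zeta,e,d$ and the $v_j^0$ are independent of $\eta_m,\dots,\eta_n$. Also $\|d\|_r\le Cr$ for $2\le r\le c\ell$, and $d=0$ if $m=0$. By linearity and Lemma 2.1,

$$y=\zeta+d'+\sum_{j=m}^nJ_ju_j,\qquad\tilde\theta_n=\hat\theta_n+d''+\sum_{j=m}^ng_{n,j}u_j, \tag{5.5}$$

where $|\pi_jd'|\le C\delta^{j-m}|d|$ and $|d''|\le C\delta^{n-m}|d|$.

Let $\mathcal B$ be the union of the following events:

1. The window contains at least two outliers.
2. $|\theta_n-\check\theta_n|>R$ or $|d|>R$.
3. $\max_j|\pi_j\zeta|>\lambda-1/2$.
4. The window contains an outlier, and $|d|+\max_j|\pi_j\zeta|+\max_j|v_j^0|>C_3\log\ell$.

The first has probability at most $C\varepsilon^2\ell^2$. For large $C_2$, the second has probability at most $\varepsilon^2$, by Markov's inequality with $r=c\ell$. The chi-square tail bounds the third by $C\ell^{1+p/2}\varepsilon e^{-\sqrt{\ell/2}}$. For large $C_3$, independence, normal tails, and Markov's inequality with $r=3\log\ell$ bound the fourth by $C(L+1)\varepsilon\ell^{-3}$.

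Thus $\Pr(\mathcal B)\le C\varepsilon\ell^{-2}$. For $r=c\ell$, Lemma 2.2 gives $\|T_n^*-\theta_n\|_r\le C\ell$. By Hölder's inequality,

$$E[|T_n^*-\theta_n|^2;\,\mathcal B]\le C\ell^2(C\varepsilon\ell^{-2})^{1-2/r}\le C\varepsilon. \tag{5.6}$$

*Upper bound.* Outside $\mathcal B$, the ball used in (5.2) contains $\theta_n$. Therefore $|T_n^*-\theta_n|\le|e|+|\theta^\dagger-\hat\theta_n|$.

Suppose first that the window has no outlier. Then $|d''|\le C\varepsilon^4R$. An alarm at $j$ requires $|\pi_jd'|>1/2$, which forces $m>0$ and $\delta^{n-j}\le C\varepsilon^4R$. Its correction $g_{n,j}\hat u_j$ then has norm at most $C\varepsilon^4R(\lambda+R)$. Hence $|\theta^\dagger-\hat\theta_n|\le\varepsilon$.

Suppose next that the only outlier is at time $i$. Put $a:=|u_i|_{n,i}$, where $u_i=\xi_i-v_i^0$. By (5.5),

$$|\pi_iy|\ge a-C\log\ell,\qquad|\pi_jy|\le\kappa a+C\log\ell\quad(j\ne i).$$

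If $\hat\imath\ne i$, these inequalities give $a\le C\log\ell$. Then $|\pi_{\hat\imath}y|\le C\log\ell<\lambda$, and there is no alarm. So an alarm can occur only at $i$, and in that case $|\hat u_i-u_i|\le C\log\ell$. If there is no alarm, then $a\le\lambda+C\log\ell$, and so $|\xi_i|_{n,i}\le\lambda_+:=\sqrt{2\ell}+C\log\ell$. In either case,

$$|\theta^\dagger-\hat\theta_n|\le X_i+C\delta^{n-i}\log\ell,\qquad X_i:=|g_{n,i}\xi_i|\,\mathbf 1\{|\xi_i|_{n,i}\le\lambda_+\}.$$

Since $X_i\le C\delta^{n-i}\sqrt\ell$, squaring shows that, outside $\mathcal B$,

$$|T_n^*-\theta_n|^2\le(|e|+\varepsilon)^2+\sum_{i=m}^n\eta_i\Big(X_i^2+C\delta^{n-i}\sqrt\ell\,(|e|+\log\ell)\Big).$$

Taking expectations and adding (5.6) proves (5.3).

*Lower bound: comparison with the nominal filter.* Put $Y^2:=E|T_n-\hat\theta_n|^2$. Let $\mathcal G$ be generated by all the $\eta_j,\xi_j,z_j^0$ with $j\le n$ and, if there has been an outlier, by the states up to the time $\tau$ of the last one. Both $T_n$ and $\hat\theta_n$ are $\mathcal G$-measurable.

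Given $\mathcal G$, the covariance of $\theta_n$ is $P_n^{[\tau]}$, or $P_n$ if there has been no outlier. By Lemma 2.1(c),

$$E\big|E[e\mid\mathcal G]\big|^2\le\sum_{i=0}^n\varepsilon\operatorname{tr}(P_n-P_n^{[i]})\le C\varepsilon.$$

Expanding the square and applying the Cauchy-Schwarz inequality gives

$$E|T_n-\theta_n|^2-\operatorname{tr}P_n\ge Y^2-C\sqrt\varepsilon\,Y.$$

The left-hand side is at most $C\varepsilon\ell$ by (5.3). Consequently

$$Y^2\le C\varepsilon\ell,\qquad E|T_n-\theta_n|^2-\operatorname{tr}P_n\ge Y^2-C\varepsilon\sqrt\ell. \tag{5.7}$$

*Lower bound: change of measure.* If $m>0$, let $\mathcal P$ consist of $\theta_m$ and all $z_j,z_j^0$ with $j<m$. If $m=0$, let it be empty. Put

$$\theta^\circ:=\hat\theta_n+\sum_{j=m}^ng_{n,j}u_j,\qquad\mathcal A:=\{|T_n-\theta^\circ|>1\}.$$

The vector $\theta^\circ$ is the output of (1.5) when it is fed $z_j^0$ before time $m$ and $z_j$ from time $m$ on. Thus $\mathcal A$ is determined by $(\mathcal P,z_m,\dots,z_n)$.

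Fix $i\ge\max(0,n-L/2)$. Let $\mathsf P_u$ be the law of $(\mathcal P,z_m^0,\dots,z_n^0)$ with $u$ added to $z_i^0$. Then $\mathsf P_0$ is the law of $(\mathcal P,z_m,\dots,z_n)$ given that the window has no outlier. On that event $\theta^\circ=\hat\theta_n$, so (5.7) gives $\mathsf P_0(\mathcal A)\le C\varepsilon\ell$.

Given $\mathcal P$, the law $\mathsf P_u$ is a normal shift of $\mathsf P_0$. The Mahalanobis length $a$ of the shift satisfies $a^2=u^{\mathrm T}\Lambda^{[m]}_{n,i}u$ if $m>0$, and $a=|u|_{n,i}$ if $m=0$. Under $\mathsf P_u$, the log likelihood ratio has law $\mathbf N(a^2/2,a^2)$. Hence, for $t>0$,

$$\mathsf P_u(\mathcal A)\le e^{(a+t)^2/2}\,\mathsf P_0(\mathcal A)+e^{-t^2/2}. \tag{5.8}$$

Let $\mathcal D:=\{u:|u|_{n,i}\le\sqrt{2\ell}-\log\ell\}$, and let $\mathcal D^+$ be the set of points within distance one of $\mathcal D$. By Lemma 2.1, $a\le\sqrt{2\ell}-\frac12\log\ell$ on $\mathcal D^+$. Taking $t=\frac14\log\ell$ in (5.8) gives

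$$\mathsf P_u(\mathcal A)\le Ce^{-(\log\ell)^2/32}\qquad(u\in\mathcal D^+).$$

Let $\mathcal C_i$ be the event that the only outlier in the window is at time $i$. If $\xi_i$ had density $\varphi(\cdot-u)$, the law of $(\mathcal P,z_m,\dots,z_n)$ given $\mathcal C_i$ would be $\mathsf P_u$. The actual density satisfies

$$h_i(x)\mathbf 1_{\mathcal D}(x)\le C\ell\int_{\mathcal D^+}\varphi(x-u)\,du,$$

and $\mathcal D^+$ has volume at most $C\ell^{p/2}$. Therefore

$$\Pr(\mathcal A,\ \xi_i\in\mathcal D\mid\mathcal C_i)\le C/\ell. \tag{5.9}$$

Put $X:=|g_{n,i}\xi_i|\mathbf 1_{\mathcal D}(\xi_i)\le C\delta^{n-i}\sqrt\ell$. On $\mathcal C_i\setminus\mathcal A$, one has $|T_n-\hat\theta_n|\ge X-1-|g_{n,i}v_i^0|$. So, on $\mathcal C_i$,

$$|T_n-\hat\theta_n|^2\ge X^2\mathbf 1_{\mathcal A^c}-2X\big(1+|g_{n,i}v_i^0|\big).$$

With (5.9), this yields

$$E\big[|T_n-\hat\theta_n|^2\mid\mathcal C_i\big]\ge\int_{\mathcal D}|g_{n,i}u|^2G_i(du)-C\delta^{n-i}\sqrt\ell.$$

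The events $\mathcal C_i$ are disjoint, with probabilities between $\varepsilon(1-L\varepsilon)$ and ε. The indices $i<n-L/2$ contribute at most $C\ell\delta^L$ to (5.1). Summing over $i$ gives

$$Y^2\ge\varepsilon\Delta_n\big(\sqrt{2\ell}-\log\ell\big)-C\varepsilon\sqrt\ell,$$

and (5.4) follows from (5.7). QED

Thus, for bounded densities, $T_n^*$ matches the first-order risk of the filter that knows the contamination, except for outliers in a narrow band around the threshold.

Now let $G_j=G$ for all $j$, as in [16], and define

$$c_n:=\max_{u\in\mathbf R^p}\ \sum_{i=0}^n|g_{n,i}u|^2\,\mathbf 1\{|u|_{n,i}\le1\}. \tag{5.10}$$

The function being maximized is upper semicontinuous and vanishes outside a bounded set, so it has a maximizer $u_n^*$. Also $c_n\le C$. Put

$$G_n^*:=\tfrac12\mathbf N(t u_n^*,I)+\tfrac12\mathbf N(-t u_n^*,I),\qquad t:=\sqrt{2\ell}-2\log\ell. \tag{5.11}$$

**Corollary 5.2** *Let $\mathcal R(T,G)$ be the mean square error at time $n$ of an estimator $T$ when all the contaminating distributions equal $G$. As $\varepsilon\to0$, uniformly in $n$, each of*

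$$\inf_T\mathcal R(T,G_n^*)\ \le\ \sup_G\inf_T\mathcal R(T,G)\ \le\ \inf_T\sup_G\mathcal R(T,G)\ \le\ \sup_G\mathcal R(T_n^*,G)$$

*equals*

$$\operatorname{tr}P_n+2c_n\,\varepsilon\ell+O\big(\varepsilon\sqrt\ell\log\ell\big). \tag{5.12}$$

*The same is true if $G$ is required to be symmetric.*

**Proof** By scaling, $\Delta_n(x)\le c_nx^2$ for every $G$. So (5.3) bounds the last quantity from above by (5.12).

The law $G_n^*$ is symmetric, and its density is bounded by one. Write a variable with this law as $\xi=\pm tu_n^*+v$, with $v$ standard normal. Consider an index $i$ with $|u_n^*|_{n,i}\le1$. The event $|v|_{n,i}\le\log\ell$ is symmetric in $v$, has probability at least $1-C/\ell$, and implies $|\xi|_{n,i}\le\sqrt{2\ell}-\log\ell$. Hence

$$\Delta_n\big(\sqrt{2\ell}-\log\ell\big)\ge(1-C/\ell)\,t^2c_n,$$

and (5.4) bounds the first quantity from below by (5.12). QED

As an example, take a scalar random walk, $F_n=H_n=1$, started with the steady-state covariance, so that the gain is a constant $K$. Then $g_{n,n-j}=K(1-K)^j$. With $a_j:=\sum_{i\le j}K^2(1-K)^{2i}$ and $a_{-1}:=0$, one finds $\Lambda_{n,n-j}=(1-K)(1+a_{j-1})$, which increases with $j$. Therefore

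$$c_n=\max_{0\le j\le n}\frac{a_j}{(1-K)(1+a_{j-1})}.$$

Since $a_j=K^2+(1-K)^2a_{j-1}$, the ratio is monotone in $j$, and

$$\lim_{n\to\infty}c_n=\frac{\max(K^2,\,K/2)}{1-K}. \tag{5.13}$$

For $K>1/2$, the worst outliers barely escape detection on arrival and are exposed one step later. For $K<1/2$, they are smaller and are never exposed.

The contaminating part of Huber's least favorable distribution [10] has second moment $(2+o(1))\ell$. By (5.3), it raises the optimal risk in this example by at most $(2K/(2-K)+o(1))\,\varepsilon\ell$. Since $K/(2-K)$ is strictly less than (5.13), Huber's distribution is not least favorable for this filtering problem when $n$ is large and ε is small.

## 6. Conclusion

For bounded, uniformly observable and controllable systems and small ε, the expansion of the conditional mean in the number of recent outliers extends to every order and converges. Its error is bounded in mean square, uniformly over time and over all contaminating densities. The proof rests on two facts: a draw from the flat-prior posterior has noise with the true law, and two such draws can be exchanged on blocks where both are clean.

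When the common contaminating distribution is unknown, the filter (5.2) and the distribution (5.11) form a saddle point up to $O(\varepsilon\sqrt\ell\log\ell)$. An exactly least favorable distribution at fixed ε is not obtained here.

The outlier times have been assumed independent, the process noise normal, and ε known. Only Theorem 3.2 has an explicit range of ε. The largest fraction of contamination for which the mean square expansion converges, and the treatment of dependent outlier times, remain to be determined.
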